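\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\prob}[1]{\Pr\left[#1\right]}
\newcommand{\ex}[1]{\operatorname{E}\left[#1\right]}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.86\linewidth}#1\end{minipage}}\end{center}}

\title{Minimization Prophet Secretary with Few Exchanges:\\ Matroids, Assignments, and One Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the goal is to maximize a reward, the prophet inequality, the secretary problem, and the prophet secretary problem differ only by constant factors. Esfandiari, Hajiaghayi, Liaghat, and Monemizadeh showed that when the goal is to minimize a cost, none of the three has a finite competitive ratio, even if the algorithm may exchange its selection once.

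We ask how many exchanges are needed, and we ask it for a minimum-cost basis of an arbitrary matroid of rank $r$. Costs lie in $[1,b]$ with $b$ large, rejected offers are lost, and the limit on exchanges must hold on every run. For every fixed competitive ratio $C>1$ and every $r\ge\ln b$, the worst-case number of exchanges is
\begin{itemize}
\item $\Theta(r\ln b)$ for the prophet inequality (known distributions, adversarial order);
\item $\Theta(r\sqrt{\ln b})$ for the secretary problem (unknown costs, random order); and
\item $\Theta(r\ln\ln b)$ for prophet secretary (known distributions, random order).
\end{itemize}
Thus combining the two assumptions reduces the number of exchanges per basis element exponentially, compared with either assumption alone. Our prophet secretary algorithm needs only one sample from each distribution. It makes at most $(1+o(1))\,r\ln\ln b$ exchanges, and the leading constant is optimal as $C\to1$. It also applies to minimum-cost assignment.

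Small ranks obey a different law. For matroids with $r\le(\ln b)^{1-\gamma}$, where $\gamma>0$ is fixed, prophet secretary requires $(2+o(1))\sqrt{r\ln b/\ln(\ln b/r)}$ exchanges, and one sample again suffices to attain this bound.
\end{abstract}

\section{Introduction}
A buyer who must build a network, or staff a list of jobs, often receives offers one at a time and cannot return to an offer that she has declined. She may be able to cancel an agreement when something better appears, but only a limited number of times. Optimal stopping theory suggests two assumptions that could help her: she may know the distributions of the offers, and the offers may come in random order. We measure the value of each assumption by the number of cancellations that it saves.

\paragraph{Prophet Secretary.}
The prophet inequality~\cite{KS77} uses the first assumption, and the secretary problem~\cite{Dyn63} uses the second. For selecting one large value, they guarantee the fractions $1/2$ and $1/e$ of the offline optimum. Esfandiari, Hajiaghayi, Liaghat, and Monemizadeh~\cite{EHLM} combined the assumptions in the \emph{prophet secretary} problem and obtained $1-1/e$. Their guarantee has since been improved and extended to matroids; see, e.g.,~\cite{CHLT,EHKS,EH26}. Since either assumption already gives a constant fraction, the combination can gain only a constant factor.

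\paragraph{Minimization and Exchanges.}
Costs behave differently. Suppose that a first offer costs $1$, and that a second offer costs $1/\delta$ with probability $\delta$ and is free otherwise. A prophet pays $\delta$ in expectation, while every online algorithm pays $1$. The authors of~\cite{EHLM} proposed a natural remedy, namely letting the algorithm exchange its selection for a later offer. They proved that one exchange leaves the ratio unbounded in all three models.

This leaves two questions. How many exchanges restore a good ratio? And is prophet secretary any easier than the two models that it combines? We answer both, in terms of the ratio $b$ between the largest and the smallest possible cost, for the general task of buying a basis of a matroid.

\subsection{Further Related Work}
\paragraph{Minimization.}
Livanos and Mehta~\cite{LM24} obtain constant ratios without exchanges for restricted classes of i.i.d.\ costs. Li and Wu~\cite{LW26} study one item with costs in $[1,b]$ and no exchanges. They show that the ratio is $\Theta(\sqrt b)$ for non-identical distributions, in both adversarial and random order. Azar and Biran~\cite{AB26} give the algorithm extra copies of the input instead of exchanges.

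The closest work is by Azar, Biran, and Fiat~\cite{ABF26}. For one item with known distributions, they use the parameter $M=\min_i\ex{X_i}/\ex{\min_iX_i}$, which is at most $b$. In random order they achieve ratio $2$ with $O(\min\{\ln\ln M,\ln n\})$ choices \emph{in expectation}. They prove a lower bound of $\Omega(\min\{\ln\ln M/\ln\ln\ln M,\ \ln n/\ln\ln n\})$, and a lower bound of $\Omega(n/\ln n)$ for adversarial order. They also show that, for unbounded costs, a limit that holds on every run must be $n$. Their upper bound extends to choosing $r$ out of $n$ i.i.d.\ costs, where $O(r)$ expected choices suffice once $r\ge\ln M$. Our lower bound shows that general matroids are harder.

\paragraph{Screening and Recourse.}
Cohen et al.~\cite{CHKMM} ask how many i.i.d.\ candidates must be retained so that an optimal assignment survives with high probability, and they show that a training set helps exponentially. The plan of filtering the stream and then acting greedily appears both in their work and in~\cite{ABF26}. Exchanging only when the improvement exceeds a fixed factor is the standard rule for the buyback problem~\cite{BHK09}. Online spanning trees with recourse~\cite{GGK13} form a different model, in which points of a metric arrive and unused edges remain available.

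\paragraph{Samples and Sparsifiers.}
We use the symmetry between a sample and a real value that underlies single-sample prophet inequalities~\cite{AKW14,RWW20}. Removing optimal solutions in successive layers goes back to sparse connectivity certificates~\cite{NI92}, and filtering by the optimum of a sample goes back to randomized spanning tree algorithms~\cite{KKT95}. Goemans and Vondr\'ak~\cite{GV06} construct small sets that contain the optimum of a random subgraph. Dughmi, Kalayci, and Patel~\cite{DKP23} show that successive optimal bases sparsify a matroid with geometrically decreasing loss. Lemma~\ref{lem:loss} is a statement of this kind, for layers computed from a single sample and for choice rules more general than matroids.

\section{Our Contributions}
Each of $n$ agents makes one offer. We have two main examples.
\begin{itemize}
\item \emph{Matroid basis.} The agents are the elements of a known matroid of rank $r$. An offer $x$ consists of an element and a cost $c(x)\in[1,b]$. For a set $W$ of offers, $\cost(W)$ is the minimum of $c(I)+b(r-|I|)$ over independent sets $I\subseteq W$. Two offers for the same element are treated as parallel.
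\item \emph{Assignment.} There are $r$ jobs, and an offer lists a cost in $[1,b]$ for each job. Here $\cost(W)$ is the least cost of a matching between $W$ and the jobs, with a charge of $b$ for every unfilled job.
\end{itemize}
In both examples, let $\Ch(W)$ be the set of offers used by the optimal solution. More generally, an \emph{exchange problem} consists of a function $\cost$ and a choice rule $\Ch(W)\subseteq W$ such that, for every finite $W$ and every $x\notin W$,
\begin{enumerate}
\item[(E1)] $|\Ch(W)|\le r$, and $\Ch(W+x)$ equals $\Ch(W)$, $\Ch(W)+x$, or $\Ch(W)+x-y$ for some $y\in\Ch(W)$;
\item[(E2)] $\cost(W)=\cost(\Ch(W))\in[r,rb]$, and $0\le\cost(W)-\cost(W+x)\le b$.
\end{enumerate}
We verify these properties for the two examples in Section~\ref{sec:prelim}.

The offers arrive one at a time, and an offer can be accepted only on arrival. An algorithm has \emph{budget} $K$ if it accepts at most $K$ offers on every run. It pays the $\cost$ of the accepted set. It is \emph{$C$-competitive} if its expected payment is at most $C\cdot\OPT$, where $\OPT$ is the expected $\cost$ of the set of all offers. Algorithms may be randomized, and they know $n$, $r$, and $b$.

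In the \emph{prophet inequality} model, the offers are drawn independently from known distributions and arrive in a fixed adversarial order. In the \emph{secretary} model, they are fixed and unknown, and they arrive in uniformly random order. In the \emph{prophet secretary} model, they are drawn independently from known distributions and arrive in uniformly random order.

\begin{remark}
Acceptances and exchanges are equivalent up to an additive $r$. An algorithm needs to hold only $\Ch$ of its accepted set, so by (E1) each acceptance causes at most one exchange. Conversely, an algorithm that holds at most $r$ offers and makes $k$ exchanges accepts at most $r+k$ offers.

For matroids, insisting on a genuine basis, with no unfilled positions, also costs at most $r$ extra acceptances. It suffices to accept, in addition, every element whose rejection would leave the accepted and future elements non-spanning. Each such element increases the rank of the accepted set. An additive $r$ is of lower order in Theorems~\ref{thm:parents}--\ref{thm:lower}.
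\end{remark}

Throughout, asymptotic notation refers to $b\to\infty$ with the competitive ratio fixed. The bounds do not depend on $n$, and they are uniform in $r$ over the stated ranges. We first determine what each assumption achieves alone.

\begin{theorem}\label{thm:parents}
Fix $C>1$. The least budget that permits a $C$-competitive algorithm for every matroid of rank $r$ with costs in $[1,b]$ is
\begin{enumerate}
\item[(i)] $\Theta(r\ln b)$ in the prophet inequality model;
\item[(ii)] $\Theta(r\sqrt{\ln b})$ in the secretary model.
\end{enumerate}
\end{theorem}

The upper bound in (i) does not use the distributions at all. So in adversarial order, knowing them saves at most a constant factor. In random order, even one sample from each distribution gives an exponential saving. The algorithm is as follows.

\algbox{\textbf{Algorithm Filter and Exchange}\\
\textbf{Input:} A set $S$ with one sample offer per agent; integers $s,K$; the stream of offers.\\
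For a set $W$, remove $\Ch(W)$, then remove $\Ch$ of what is left, and so on, $s$ times in all. Let $\Top(W)$ be the set of removed offers.\\
When an offer $x$ arrives:
\begin{enumerate}
\item Say that $x$ \emph{passes} if $x\in\Top(S+x)$. Reject $x$ if it does not pass.
\item Let $F$ be the set of offers that have passed so far, including $x$. Accept $x$ if $x\in\Ch(F)$ and fewer than $K$ offers have been accepted.
\end{enumerate}}

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1]$. Every exchange problem has a $(1+\epsilon)$-competitive prophet secretary algorithm that sees only one sample from each distribution and has budget $O(r\ln\ln b+\ln b)$. If $r\ge\ln b$, a budget of $(1+o(1))\,r\ln\ln b$ suffices.
\end{theorem}

The analysis rests on two properties of the filter. With high probability only $O(sr)$ offers pass, however large $n$ is. Moreover, each additional layer halves the expected number of optimal offers that are lost. With $s\approx\log_2b$, the loss is negligible, and a random stream of $O(sr)$ offers changes its optimum only about $r\ln s$ times.

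The term $\ln b$ protects against an unlucky order that exhausts the budget. For matroids we can do better by replacing the limit $K$ with a rule that demands larger and larger improvements. If the algorithm has already made unusually many exchanges, then it is on an unlikely run, and it can afford a correspondingly poor ratio on that run.

\begin{theorem}\label{thm:matroid}
Fix $\epsilon\in(0,1]$ and $\gamma\in(0,1)$. For every matroid of rank $r$ with costs in $[1,b]$, there is a $(1+\epsilon)$-competitive prophet secretary algorithm that sees only one sample from each distribution and has budget
\begin{enumerate}
\item[(i)] $O(r\ln\ln b+\sqrt{r\ln b})$ for every $r$;
\item[(ii)] $O\big(\sqrt{r\ln b/\ln(\ln b/r)}\big)$ if $r\le\ln b/(\ln\ln b)^3$;
\item[(iii)] $(2+o(1))\sqrt{r\ln b/\ln(\ln b/r)}$ if $r\le(\ln b)^{1-\gamma}$.
\end{enumerate}
\end{theorem}

Our lower bounds hold even when the distributions are fully known. They use partition matroids with $r$ parts of capacity one, which are also assignment instances.

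\begin{theorem}\label{thm:lower}
Fix $C=1+\epsilon>1$. For every $r$, there are prophet secretary instances on partition matroids of rank $r$, with costs in $[1,b]$, on which every $C$-competitive algorithm has budget
\begin{enumerate}
\item[(i)] $\Omega(r\ln\ln b)$, and at least $(1-\sqrt{2\epsilon}-o(1))\,r\ln\ln b$;
\item[(ii)] at least $(2-o(1))\sqrt{r\ln b/\ln(\ln b/r)}$, provided that $r=o(\ln b)$.
\end{enumerate}
\end{theorem}

For matroids, Theorems~\ref{thm:matroid} and~\ref{thm:lower} agree up to a constant factor whenever $r\ge\ln b/(\ln\ln b)^2$ or $r\le\ln b/(\ln\ln b)^3$. Between these two ranks they leave a factor $O(\sqrt{\ln\ln\ln b})$, which we do not close. For assignment, Theorems~\ref{thm:main} and~\ref{thm:lower} give $\Theta(r\ln\ln b)$ when $r\ge\ln b$. Finally, some structure such as (E1) is necessary: Proposition~\ref{prop:paths} shows that even for shortest paths with two edges, no budget depending only on $b$ gives a ratio below $b/2$.

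\section{Preliminaries}\label{sec:prelim}
We write $Y=\ln b$ and $L=\ln\ln b$.

To break ties, the algorithm attaches independent uniform random tags to all offers, including samples. For matroids, $\Ch(W)$ is the maximal independent subset found by the greedy algorithm, with ties in cost broken by tags. Property (E1) is then the usual update rule for a minimum-cost basis.

For assignment, each offer has one tag per job, and ties between matchings are broken by total tag. Consider the symmetric difference of the optimal matchings for $W$ and $W+x$. A component that avoids $x$ could be switched in either matching, and one of the two switches would be an improvement. Hence the difference is empty or is a single path starting at $x$. Only the endpoints of this path change their matched status, which gives (E1). Property (E2) is immediate in both examples.

The next proposition lists properties familiar from matching theory, where (a) and (b) are called substitutability and the law of aggregate demand~\cite{HM05}.

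\begin{proposition}\label{prop:choice}
Let $V\subseteq W$. Then (a) $\Ch(W)\cap V\subseteq\Ch(V)$; (b) $|\Ch(V)|\le|\Ch(W)|$; and (c) if $\Ch(W)\subseteq V$, then $\Ch(V)=\Ch(W)$.
\end{proposition}
\begin{proof}
For (a) and (b), add the offers of $W\setminus V$ to $V$ one at a time and apply (E1). For (c), delete them from $W$ one at a time. By (E1), deleting an unchosen offer does not change the choice.
\end{proof}

An offer in a stream is a \emph{record} if it belongs to $\Ch$ of the prefix that ends with it. By (a), if the stream consists of the set $F$, then every member of $\Ch(F)$ is a record. Standard backward analysis bounds the number of records.

\begin{proposition}\label{prop:records}
Present $N$ fixed offers in uniformly random order, and let $J$ count the records after position $n_0\ge0$. For every $a>0$,
\[
\ex{(1+a)^J}\le\exp\Big(a\sum_{i=n_0+1}^N\min\{1,r/i\}\Big).
\]
\end{proposition}
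\begin{proof}
Reveal the order from the end. The offers after position $i$ determine which of those positions are records, and they determine the set of the first $i$ offers. The $i$th offer is uniform in that set, so it is a record with conditional probability at most $\min\{1,r/i\}$. Hence $\ex{(1+a)^J}\le\prod_{i>n_0}(1+a\min\{1,r/i\})$.
\end{proof}

For matroids we use the following procedure. Its \emph{tolerance} $\tau_x\ge0$ for an offer $x$ may depend on the history.

\algbox{\textbf{Algorithm Tolerant Exchange}\\
Start with a basis $H$ of placeholders, each of cost $b$. Reject every offer that is not a record. When a record $x$ arrives:
\begin{enumerate}
\item Let $y$ be a most expensive member of $H$ in the unique circuit of $H+x$.
\item If $c(y)>(1+\tau_x)c(x)$, accept $x$ and replace $H$ by $H+x-y$. Otherwise reject $x$.
\end{enumerate}}

\begin{proposition}\label{prop:tolerance}
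Run Algorithm {\sf Tolerant Exchange} on a set $F$ of offers in any order.
\begin{enumerate}
\item[(a)] It pays at most $\cost(F)+\sum_{x\in\Ch(F)}\tau_xc(x)$.
\item[(b)] The sum of $\ln(1+\tau_x)$ over the accepted offers is at most $rY$.
\item[(c)] Let $a>0$ and $0<\lambda\le1$. Suppose that, during some interval of the stream, the tolerance is $\lambda(1+a)^j$, where $j$ counts the earlier acceptances in that interval. Then the number of acceptances in the interval is at most
\[
\frac{\ln(1/\lambda)}{\ln(1+a)}+\sqrt{\frac{2rY}{\ln(1+a)}}+2 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $H_t$ be the set of members of $H$ with cost at most $t$. An exchange never shrinks the span of $H_t$. Indeed, if $t<c(y)$, nothing leaves $H_t$. If $t\ge c(y)$, the rest of the circuit lies in the new $H_t$ and spans $y$.

Each $x\in\Ch(F)$ is a record. Whether or not it is accepted, from then on it is spanned by $H_t$ for $t=c'(x):=(1+\tau_x)c(x)$. Complete $\Ch(F)$ to a basis $B$ with placeholders, and give these the value $c'=b$. At the end, $|H_t|\ge|\{x\in B:c'(x)\le t\}|$ for every $t$. Therefore $c(H)\le c'(B)$, and the algorithm pays at most $c(H)$.

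(b) The quantity $\sum_{y\in H}\ln c(y)$ starts at $rY$ and stays nonnegative. Accepting $x$ decreases it by at least $\ln(1+\tau_x)$.

(c) Let $j_0=\lceil\ln(1/\lambda)/\ln(1+a)\rceil$. Acceptance number $j_0+i+1$ of the interval has $\ln(1+\tau_x)\ge i\ln(1+a)$. If there are $j_0+m+1$ acceptances with $m\ge0$, then (b) gives $\frac{m^2}{2}\ln(1+a)\le rY$.
\end{proof}

Our last tool lifts lower bounds from rank one to rank $r$.

\begin{proposition}\label{prop:sum}
Consider a distribution over the costs of a rank-one instance, presented in a fixed order or in uniformly random order. Suppose that every algorithm with expected payment at most $C\cdot\OPT$ accepts at least $\kappa$ offers in expectation. Form a partition matroid from $r$ independent copies, presented one after another or in uniformly random order, respectively. Then every algorithm with expected payment at most $C\cdot\OPT$ on this instance has budget at least $r\kappa$.
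\end{proposition}
\begin{proof}
Given an algorithm for $r$ copies, place the rank-one input in a uniformly random copy, and simulate the other copies and the interleaving. This divides the expected payment, the optimum, and the expected number of acceptances by $r$.
\end{proof}

\section{Distributions Alone Cannot Break the $r\ln b$ Barrier}

\begin{proof}[Proof of Theorem~\ref{thm:parents}(i)]
For the upper bound, use the constant tolerance $C-1$. By Proposition~\ref{prop:tolerance}, the ratio is at most $C$ and the budget is at most $rY/\ln C$.

For the lower bound, we lengthen the three-item example of~\cite{EHLM}. Let $q=8C$ and $m=\lfloor\log_qb\rfloor\ge1$. Offers $1,\dots,m$ for a single item arrive in this order. Offer $i$ is \emph{low}, with cost $q^{m-i}$, with probability $1-1/q$. Otherwise it is \emph{high}, with cost $q^m$. The minimum exceeds $q^{m-i}$ exactly when offers $i,\dots,m$ are high. Thus
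\[
\OPT=1+\sum_{i=1}^m(q^{m-i+1}-q^{m-i})\,q^{-(m-i+1)}\le m+1 .
\]

Let $p_i$ be the probability that offer $i$ is low and is rejected. Given this event, all later offers are high with probability $q^{-(m-i)}$, and the algorithm then pays at least $q^{m-i+1}$. These outcomes are disjoint for different $i$. Hence a $C$-competitive algorithm satisfies $q\sum_ip_i\le C(m+1)$, so $\sum_ip_i\le m/4$. It therefore accepts at least $m(1-1/q)-m/4\ge m/2$ offers in expectation. Proposition~\ref{prop:sum} completes the proof.
\end{proof}

\section{Random Order Breaks the $r\ln b$ Barrier}
As a warm-up, we give the secretary algorithm. A given optimal offer is unlikely to arrive very early, so the tolerance can be large at the start. After that, the tolerance is reset to a tiny value and doubles with every acceptance. The matching lower bound is in Section~\ref{sec:lowsec}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:parents}(ii)]
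We may assume that $C=1+\epsilon$ with $\epsilon\le1$. Set
\[
t_0=\frac\epsilon2e^{-\sqrt Y},\qquad n_0=\lfloor t_0n\rfloor,\qquad h_0=r\big(1+\ln(1/t_0)\big),\qquad\lambda=\frac\epsilon2e^{-h_0}.
\]
Run Algorithm {\sf Tolerant Exchange} on the whole stream. Use tolerance $e^{\sqrt Y}$ in the first $n_0$ positions. Afterwards use tolerance $\lambda2^j$, where $j$ counts the acceptances made so far after position $n_0$.

Let $J$ count the records after position $n_0$. Since $\sum_{i=n_0+1}^nr/i\le h_0$, Proposition~\ref{prop:records} gives $\ex{2^J}\le e^{h_0}$. So, with the tags fixed, every offer $x$ satisfies
\[
\ex{\tau_x}\le t_0e^{\sqrt Y}+\lambda\ex{2^J}\le\epsilon .
\]
By Proposition~\ref{prop:tolerance}(a), the algorithm is $(1+\epsilon)$-competitive. By part (b), it accepts at most $r\sqrt Y$ offers in the first $n_0$ positions. By part (c), it accepts $O(h_0+\sqrt{rY})=O(r\sqrt Y)$ offers afterwards.
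\end{proof}

\section{$(1+\epsilon)$-Competitive Ratio Using One Sample}
We now prove Theorems~\ref{thm:main} and~\ref{thm:matroid}. We first show that few offers pass the filter, then that few optimal offers fail it, and finally we use the random order.

Let $R$ be the set of real offers, $S$ the set of samples, and $U=R\cup S$. Let $F\subseteq R$ be the set of all offers that pass. Note that $F$ does not depend on the arrival order. In Lemmas~\ref{lem:size} and~\ref{lem:loss} we condition on $U$, which consists of one unordered pair of offers per agent. Independent fair coins then decide which offer of each pair is real.

For a set $W$, put $W^0=W$ and $W^j=W^{j-1}\setminus\Ch(W^{j-1})$. Thus $\Top(W)=W\setminus W^s$ and $|\Top(W)|\le sr$.

\begin{lemma}\label{lem:layers}
Let $V\subseteq W$. (a) We have $V^j\subseteq W^j$ for every $j$. In particular, $\Top(W)\cap V\subseteq\Top(V)$. (b) If $\Top(W)\subseteq V$, then $\Top(V)=\Top(W)$.
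\end{lemma}
\begin{proof}
Proposition~\ref{prop:choice}(a) says that the map $W\mapsto W\setminus\Ch(W)$ preserves inclusion. Iterating it gives (a). For (b), Proposition~\ref{prop:choice}(c) shows by induction that $\Ch(V^{j-1})=\Ch(W^{j-1})$ for $j=1,\dots,s$.
\end{proof}

\begin{lemma}\label{lem:size}
$\prob{|F|\ge8sr}\le2^{-s}$.
\end{lemma}
\begin{proof}
Reveal the coins by the following process. Start with $W=U$. While $\Top(W)$ contains an offer that has not been examined, examine one such offer, and delete it from $W$ if it is real.

By Lemma~\ref{lem:layers}(a), an examined sample stays in $\Top(W)$ as $W$ shrinks. Hence at most $sr$ samples are examined. At termination we have $\Top(W)\subseteq S\subseteq W$. If a real offer $x$ is still in $W$, then Lemma~\ref{lem:layers}(b) gives $\Top(S+x)=\Top(W)$, so $x$ does not pass. Thus every offer of $F$ was examined, and $|F|$ is at most the number of pairs that the process touches.

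When a pair is touched for the first time, the examined offer is a sample with probability $1/2$, independently of the past. So $|F|\ge8sr$ requires at most $sr$ heads in $8sr$ fair flips. By Hoeffding's inequality, this has probability at most $e^{-9sr/4}\le2^{-s}$.
\end{proof}

\begin{lemma}\label{lem:loss}
$\ex{|\Ch(R)\setminus F|}\le r2^{-s}$.
\end{lemma}
\begin{proof}
A real offer $x$ that fails lies in $(S+x)^s\subseteq U^s$. Let $w_j=\ex{|\Ch(R)\cap U^j|}$. Since $w_0\le r$, it suffices to show that $w_j\le w_{j-1}/2$ for $j\ge1$.

Let $B=\Ch(U^{j-1})$, a set that does not depend on the coins. For $x\in U^j$, Proposition~\ref{prop:choice}(c) gives $\Ch(B+x)=B$. By Proposition~\ref{prop:choice}(a), no offer of $R\cap U^j$ is then chosen from $R\cup B$. Applying (a) once more,
\[
\Ch(R\cup B)\cap R\subseteq\Ch(R)\setminus U^j .
\]
On the other hand, $|\Ch(R\cup B)|\ge|\Ch(R)|$ by Proposition~\ref{prop:choice}(b). Therefore
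\begin{equation}\label{eq:displace}
|\Ch(R)\cap U^j|\le|\Ch(R\cup B)\setminus R| .
\end{equation}

Fix $x\in B$, and let $R'$ be the real set obtained by flipping the coin of the pair containing $x$. If $x\in\Ch(R\cup B)\setminus R$, then $x\in R'\subseteq R\cup B$, and so $x\in\Ch(R')$. Since $R'$ has the same distribution as $R$,
\[
\prob{x\in\Ch(R\cup B)\setminus R}\le\prob{x\in\Ch(R)} .
\]
Summing over $x\in B$ and using~\eqref{eq:displace}, we obtain $w_j\le\ex{|\Ch(R)\cap B|}=w_{j-1}-w_j$.
\end{proof}

From now on, set
\[
s=\lceil\log_2(4b/\epsilon)\rceil,\qquad h=r\big(1+\ln(8s)\big)=(1+o(1))\,rL .
\]
Since $\OPT\ge r$, we have
\begin{equation}\label{eq:rare}
rb\,2^{-s}\le\frac\epsilon4\OPT .
\end{equation}
By (E2), $\cost(F)\le\cost(\Ch(R)\cap F)\le\cost(R)+b\,|\Ch(R)\setminus F|$. Lemma~\ref{lem:loss} therefore gives
\begin{equation}\label{eq:filter}
\ex{\cost(F)}\le\Big(1+\frac\epsilon4\Big)\OPT .
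\end{equation}
Let $J$ be the number of records in the stream of passing offers. Given $F$, this stream is in uniformly random order. Since $\sum_{i\le8sr}\min\{1,r/i\}\le h$, Proposition~\ref{prop:records} gives, for every $a>0$,
\begin{equation}\label{eq:mgf}
\ex{(1+a)^J\mid F}\le e^{ah}\qquad\text{whenever }|F|<8sr .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm {\sf Filter and Exchange} with
\[
K=\left\lceil\frac{ah+s\ln2}{\ln(1+a)}\right\rceil .
\]
If $J\le K$, the algorithm accepts every record of the passing stream, and so it pays $\cost(F)$. By Lemma~\ref{lem:size}, inequality~\eqref{eq:mgf}, and Markov's inequality,
\[
\prob{J>K}\le2^{-s}+e^{ah}(1+a)^{-K}\le2\cdot2^{-s}.
\]
The payment never exceeds $rb$. By~\eqref{eq:rare} and~\eqref{eq:filter}, its expectation is at most $(1+\epsilon)\OPT$.

Taking $a=1$ gives $K=O(rL+Y)$. If $r\ge Y$, take $a=1/\sqrt L$ instead. Since $\ln(1+a)\ge a/(1+a)$, we get $K\le(1+a)(h+s/a)+1=(1+o(1))\,rL$.
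\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Keep the filter, and give the passing offers to Algorithm {\sf Tolerant Exchange}. After $j$ acceptances, use the tolerance
\[
\lambda(1+a)^j,\qquad\text{where }\lambda=\frac\epsilon4e^{-ah}.
\]
Only records are accepted, so every tolerance is at most $\lambda(1+a)^J$. If $|F|<8sr$, then Proposition~\ref{prop:tolerance}(a) and~\eqref{eq:mgf} bound the expected payment, given $F$, by $(1+\epsilon/4)\cost(F)$. By Lemma~\ref{lem:size}, \eqref{eq:rare}, and~\eqref{eq:filter}, the competitive ratio is at most $(1+\epsilon/4)^2+\epsilon/4\le1+\epsilon$.

Put $u=Y/r$. By Proposition~\ref{prop:tolerance}(c), on every run the number of acceptances is at most
\begin{equation}\label{eq:budget}
\frac{ah+\ln(4/\epsilon)}{\ln(1+a)}+r\sqrt{\frac{2u}{\ln(1+a)}}+2 .
\end{equation}
The choice $a=1$ proves (i).

If $u\ge L^3$, choose $a=\sqrt u/L\ge u^{1/6}$. The first term of~\eqref{eq:budget} is then $O(r\sqrt u/\ln u)$, which is $o(r\sqrt{u/\ln u})$. The second term is at most $r\sqrt{12u/\ln u}$. This proves (ii).

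If $u\ge Y^\gamma$, the same choice of $a$ has $\ln(1+a)=(\frac12-o(1))\ln u$. The second term becomes $(2+o(1))\,r\sqrt{u/\ln u}$, which proves (iii).
\end{proof}

\section{Lower Bounds for Random Order}

\subsection{$r\ln\ln b$ Lower Bound for Prophet Secretary}
As in~\cite{ABF26}, we force acceptances at many scales of an i.i.d.\ instance. We choose the costs so that every scale contributes equally to the optimum. This removes the triple-logarithmic loss in their bound and yields the leading constant.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
By Proposition~\ref{prop:sum}, it suffices to bound the expected number $\kappa$ of acceptances in rank one. Take $n=\lceil Y^2\rceil$ offers with independent \emph{levels} $Z_i$, each exponential with mean $n$. We may reveal the levels to the algorithm. An offer of level $Z$ costs
\[
1+\int_1^Y\mathbf 1\{z<Z\}\,e^z\,\frac{dz}z\ \in[1,b].
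\]
The least level is exponential with mean $1$, so $\OPT=1+L$. Define
\[
\rho(z)=e^z\prob{\text{no offer of level at most $z$ is accepted}}.
\]
The expected payment is at least $1+\int_1^Y\rho(z)\,dz/z$. Hence a $C$-competitive algorithm satisfies
\begin{equation}\label{eq:rho}
\int_1^Y\rho(z)\,\frac{dz}z\le C(1+L).
\end{equation}
For a constant $D>1$, let $\pi(z)$ be the probability of accepting an offer with level in $(z/D,z]$. A level $v$ lies in this interval exactly when $z\in[v,Dv)$. Therefore
\begin{equation}\label{eq:pi}
\kappa\ln D\ge\int_1^Y\pi(z)\,\frac{dz}z .
\end{equation}
We bound $\pi$ in two ways.

First let $t=\ln(4C)$ and $D=4(t+1)$. For $z\in[t,Y]$, consider the first $\ell=\lceil tn/z\rceil$ arrivals. The later arrivals all have level above $z$ with probability $e^{-z(n-\ell)/n}\ge e^{t-z}$, independently of the past. So the probability that no level at most $z$ is accepted among the first $\ell$ arrivals is at most $\rho(z)e^{-t}$. The probability that one of these arrivals has level at most $z/D$ is at most $\ell z/(Dn)\le1/4$. Thus $\pi(z)\ge\frac34-\frac{\rho(z)}{4C}$. By~\eqref{eq:rho} and~\eqref{eq:pi}, $\kappa\ln D\ge(\frac12-o(1))L$, and so $\kappa=\Omega(L)$.

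For the second bound, let $p(z)$ be the probability that an offer of level at most $z$ arrives and that the first such offer is rejected. After this rejection, no further such offer arrives with probability at least $e^{-z}$. Also, with probability $e^{-z}$ no such offer arrives at all. Hence $\rho(z)\ge1+p(z)$. Since $z/n\le1/Y$, the first such offer has level above $z/D$ with conditional probability $1-1/D-o(1)$, uniformly for $z\in[1,Y]$. Consequently,
\[
\pi(z)\ge(1-e^{-z})\big(1-1/D-o(1)\big)-\big(\rho(z)-1\big).
\]
Now~\eqref{eq:rho} and~\eqref{eq:pi} give $\kappa\ln D\ge(1-1/D-\epsilon-o(1))L$. Choose $\ln D=\sqrt{2\epsilon}$, so that $1-1/D\ge\sqrt{2\epsilon}-\epsilon$. We conclude that $\kappa\ge(1-\sqrt{2\epsilon}-o(1))L$.
\end{proof}

\subsection{Lower Bound for Prophet Secretary in Small Rank}
The next bound uses the fact that the budget must hold on every run. The offers occasionally arrive from the most expensive to the cheapest, and on such a run the algorithm has to reject one of them. We choose each gap between costs to offset the small probability of reaching it.

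\begin{lemma}\label{lem:cap}
For all integers $r,m\ge1$, there is a prophet secretary instance on a partition matroid of rank $r$, with costs in $[1,b]$, on which every algorithm with budget less than $rm$ has competitive ratio at least
\[
\frac{\lambda}{r(m+1)},\qquad\text{where }\lambda=b^{1/m}(2em)^{-r(m+1)/2}.
\]
\end{lemma}
\begin{proof}
We may assume that $\lambda\ge1$. Put $A=(2em)^r$, $g_j=\lambda A^j\ge2$, and $c_j=\prod_{i=j+1}^mg_i$. Then $c_0=b$ and $c_m=1$. Each of the $r$ parts has one element of each level $j=1,\dots,m$. An element of level $j$ is low, with cost $c_j$, with probability $1-1/g_j$. Otherwise it costs $b$. The minimum of a part is at least $c_{j-1}$ with probability $\prod_{i\ge j}1/g_i=1/c_{j-1}$. Hence $\OPT\le r(m+1)$.

Let $P$ be the true distribution of the stream. Let $Q$ be the distribution in which all offers are low and the levels arrive in the order $1,\dots,m$, with a uniformly random order within each level.

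Consider a prefix in the support of $Q$ that ends at level $j$. Each of its steps has conditional probability at least $1/(2rm)$ under $P$. Under $Q$ it has conditional probability $1/i$, where $i$ elements of the current level remain. The factors $i/(2rm)$ are at most $1$, and their product over a complete level is $r!/(2rm)^r\ge1/A$. So the probability of the prefix under $P$ is at least $A^{-j}$ times its probability under $Q$.

Let $\mathcal E_j$ be the event that the first rejected offer has level $j$ and that the prefix ending with this offer is in the support of $Q$. These events are disjoint, and $P(\mathcal E_j)\ge A^{-j}Q(\mathcal E_j)$. Since the budget is less than $rm$, we have $\sum_jQ(\mathcal E_j)=1$.

On $\mathcal E_j$, the elements of levels above $j$ in the part of the rejected offer have not yet arrived. Under $P$, they all cost $b$ with probability $1/c_j$, and the algorithm then pays at least $c_{j-1}$ for that part. Its expected payment is therefore at least
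\[
\sum_{j=1}^mA^{-j}Q(\mathcal E_j)\,\frac{c_{j-1}}{c_j}=\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Here $u=Y/r\to\infty$. Fix $\beta\in(0,2)$ and take $m=\lfloor\beta\sqrt{u/\ln u}\rfloor$. Since $\ln(2em)=(\frac12+o(1))\ln u$,
\[
\ln\lambda=r\Big(\frac um-\frac{m+1}2\ln(2em)\Big)=\Big(\frac1\beta-\frac\beta4+o(1)\Big)\,r\sqrt{u\ln u}.
\]
The coefficient $1/\beta-\beta/4$ is positive, so the ratio in Lemma~\ref{lem:cap} tends to infinity. For large $b$, a $C$-competitive algorithm therefore has budget at least $rm$. Let $\beta$ tend to $2$.
\end{proof}

\subsection{$r\sqrt{\ln b}$ Lower Bound for the Secretary Problem}\label{sec:lowsec}
Without a sample, the algorithm cannot tell whether a new cheapest offer is the first of many similar ones or the only one of its kind.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:parents}(ii)]
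A secretary algorithm that is $C$-competitive on every cost vector is $C$-competitive on any distribution over cost vectors, even a correlated one. So Proposition~\ref{prop:sum} again reduces the claim to the expected number of acceptances in rank one.

Let $m=\lfloor\sqrt{(\log_2b)/2}\rfloor$, $q=4^m$, and $n=2^m$. Put $c_j=q^{m-j}\in[1,b]$ for $0\le j\le m$, and $\mu_j=2^{m-j}$. For $1\le j\le m$, define a distribution $P_j$ as follows. One uniformly random element is \emph{planted} and costs $c_j$. Every other element independently costs $c_i$ with probability $\mu_i/n$, for $1\le i<j$, and costs $c_0$ otherwise. The input is drawn from $P_j$ with probability $1/(Zc_j)$, where $Z=\sum_{j=1}^m1/c_j\le2$. Thus $\OPT=m/Z$. By symmetry, the names of the arriving elements are independent of the sequence of costs.

Let $\mathcal A_j$ be the event that the first offer of cost at most $c_j$ has cost exactly $c_j$. Let $\mathcal B_j\subseteq\mathcal A_j$ be the event that this offer is also rejected. Under $P_j$, the algorithm pays at least $qc_j$ on $\mathcal B_j$. Competitiveness therefore implies
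\begin{equation}\label{eq:sec}
\sum_{j=1}^mP_j(\mathcal B_j)\le Cm/q .
\end{equation}

Fix $j<m$. Consider a sequence of costs that ends with $c_j$ and whose earlier entries are all larger. Under $P_m$, this sequence can be a prefix of the stream only if none of its entries is planted, and its last entry contributes a factor $\mu_j/n$ to its probability. Under $P_j$, the last entry is planted and contributes $1/n$. Each earlier entry is at least as likely under $P_j$ as under $P_m$. Summing over such prefixes gives
\[
P_m(\mathcal B_j)\le\mu_jP_j(\mathcal B_j).
\]

Next we show that $P_m(\mathcal A_j)\ge1/4$. Under $P_m$, an unplanted offer costs at most $c_j$ with probability $p=(2\mu_j-2)/n\ge2/n$. The probability that no such offer precedes the planted one is $\frac1n\sum_{\ell=0}^{n-1}(1-p)^\ell\le1/2$. Given that one does, the first of them costs exactly $c_j$ with probability $\mu_j/(2\mu_j-2)\ge1/2$.

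On $\mathcal A_j\setminus\mathcal B_j$ the algorithm accepts an offer of cost $c_j$. By~\eqref{eq:sec}, its expected number of acceptances under $P_m$ is at least
\[
\sum_{j=1}^{m-1}\big(P_m(\mathcal A_j)-P_m(\mathcal B_j)\big)\ge\frac{m-1}4-Cm2^{-m}=\Omega(\sqrt Y).
\]
The input is drawn from $P_m$ with probability $1/Z\ge1/2$, which completes the proof.
\end{proof}

\subsection{Lower Bound without the Exchange Property}
Consider $n$ disjoint two-edge paths between two terminals, with one offer per edge. The cost of a set of offers is the length of the shortest path, where a missing edge is charged $b$. Property (E1) fails here, because one new edge can make a previously useless edge optimal.

\begin{proposition}\label{prop:paths}
For every fixed $b$ and $K$, no algorithm with budget $K$ achieves a competitive ratio below $b/2$ for all $n$ on this problem, even with known i.i.d.\ costs and random order.
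\end{proposition}
\begin{proof}
Let each edge cost $1$ with probability $p=n^{-1/3}$, and $b$ otherwise. Since $np^2\to\infty$, we have $\OPT\to2$. To pay less than $b$, the algorithm must accept the earlier edge of some path whose later edge then turns out to cost $1$. This happens with probability at most $Kp$. Its expected payment is thus at least $b(1-Kp)$, which tends to $b$.
\end{proof}

\end{document}
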